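# A SHORT PROOF OF STRONG CONVERGENCE FOR A COMPOSITE IMPLICIT VISCOSITY EXTRAGRADIENT ALGORITHM IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng (2019) studied an implicit viscosity iteration in a real Hilbert space for a system of variational inequalities, constrained by the fixed points of an asymptotically nonexpansive mapping $T$ and of countably many nonexpansive mappings. Assuming $T^{n+1}x_n-T^nx_n\to0$, he proved that the iterates converge strongly to a distinguished common solution if and only if $x_n-x_{n+1}\to0$. We give a short, self-contained proof built on one inequality. It also shows that both limit conditions are superfluous: if a common solution exists and the operators and parameters satisfy Ceng's standing assumptions, the iterates converge strongly.

*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25.

*Key words and phrases.* Asymptotically nonexpansive mapping, system of variational inequalities, implicit viscosity method, $W$-mapping, Hilbert space.

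## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $\mathrm{Fix}(T)$ for the set of fixed points of $T$. A mapping $T:C\to C$ is *asymptotically nonexpansive* [5] if there are numbers $\theta_n\ge0$ tending to $0$ with

$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|\qquad\forall x,y\in C,\ n\ge1.$$

Nonexpansive mappings correspond to $\theta_n\equiv0$. For $\nu>0$, a mapping $A:C\to H$ is *$\nu$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\nu\|Ax-Ay\|^2$ for all $x,y\in C$.

For $A_1,A_2:C\to H$ and $\mu_1,\mu_2>0$, the general system of variational inequalities asks for $(u^*,v^*)\in C\times C$ with

$$\begin{cases}\langle\mu_1A_1v^*+u^*-v^*,\,u-u^*\rangle\ge0&\forall u\in C,\\ \langle\mu_2A_2u^*+v^*-u^*,\,v-v^*\rangle\ge0&\forall v\in C.\end{cases}$$

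These inequalities say that $u^*=P_C(I-\mu_1A_1)v^*$ and $v^*=P_C(I-\mu_2A_2)u^*$. Solving the system therefore amounts to finding a fixed point of

$$G:=P_C(I-\mu_1A_1)P_C(I-\mu_2A_2),\tag{1.1}$$

as observed in [4].

Xu, Alghamdi and Shahzad [14] introduced the viscosity implicit midpoint rule for nonexpansive mappings. For asymptotically nonexpansive $T$ and a contraction $f$, Yan and Cai [15] considered

$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^n\Big(\frac{x_n+x_{n+1}}2\Big).\tag{1.2}$$

Besides conditions on the parameters, their convergence theorem assumes

$$T^{n+1}x_n-T^nx_n\to0\qquad\text{and}\qquad x_n-x_{n+1}\to0.\tag{1.3}$$

A Banach space version in [1] assumes $x_n-T^nx_n\to0$ instead.

Ceng [3] extended (1.2) to Algorithm 3.1 below, which also involves $G$ and countably many nonexpansive mappings. His main result [3, Theorem 3.2] states that, under the standing assumptions of Section 3 and the first condition in (1.3), the second condition is equivalent to strong convergence to the solution of a hierarchical variational inequality. Two further results [3, Theorems 3.3 and 3.4] obtain convergence from extra conditions on the parameters and on $T^{n+1}-T^n$.

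In this paper we prove strong convergence from the standing assumptions alone, which contains all three results. A single inequality, (3.4), yields boundedness, the vanishing of the residuals, and convergence. The limit $W$-mapping and the lemmas on sequences used in [3] are not needed, and there is no case distinction. Beyond elementary Hilbert space theory, the proof uses only two short lemmas, both proved here.

Several ingredients are known. Examining only the indices at which a distance fails to decrease enough is an idea of Maingé [7]; see also [6, 9] and, for sequences of quasinonexpansive mappings, [2]. The passage from two consecutive powers of $T$ to $T$ itself goes back to Schu [10]. The closest recent work we know is that of Sulaver [12], who removes variation conditions on the parameters from a different implicit viscosity scheme involving $G$ and $W$-mappings. The estimates in Lemma 2.2 appear in [12, Lemma 2.2 and Theorem 3.1], and [12, Lemma 4.1] controls the length of an implicit step by the decrease it produces.

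The scheme in [12] contains no asymptotically nonexpansive mapping. When the powers $T^n$ are present, a single step need not detect $\mathrm{Fix}(T)$: for $T=-I$, every even power is the identity. We deal with this by adding the residual of the previous step to the squared distance, so that two consecutive steps are controlled at once.

## 2. Preliminaries

We use Banach's contraction principle, the weak closedness of $C$, and the fact that bounded sequences in $H$ have weakly convergent subsequences. We also use the following basic facts. For $x,y\in H$ and $q\in C$, we have $q=P_Cx$ exactly when $\langle x-q,z-q\rangle\le0$ for all $z\in C$. Moreover, $\|P_Cx-P_Cy\|^2\le\langle x-y,P_Cx-P_Cy\rangle$, and

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2\qquad\forall t\in[0,1].\tag{2.1}$$

The first lemma is classical [5, 8, 13].

**Lemma 2.1.** *Let $R:C\to C$ be asymptotically nonexpansive with constants $\{\theta_m\}$. Then:*

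(i) *$\mathrm{Fix}(R)$ is closed and convex;*

(ii) *if $\{z_k\}\subset C$, $z_k\rightharpoonup z$ and $z_k-Rz_k\to0$, then $z\in\mathrm{Fix}(R)$.*

*Proof.* Suppose that $z\in C$ and $\phi:C\to[0,\infty)$ satisfy

$$\phi(w)=\phi(z)+\|w-z\|^2\quad\forall w\in C,\qquad\phi(R^mz)\le(1+\theta_m)^2\phi(z)\quad\forall m\ge1.\tag{2.2}$$

Then $R^mz\to z$, so $Rz=\lim_mR^{m+1}z=z$ by continuity.

(i) Closedness follows from continuity. If $z=tq+(1-t)q'$ with $q,q'\in\mathrm{Fix}(R)$ and $t\in[0,1]$, then (2.1) shows that $\phi(w)=t\|w-q\|^2+(1-t)\|w-q'\|^2$ satisfies (2.2).

(ii) Take $\phi(w)=\limsup_k\|z_k-w\|^2$. Expanding the square gives the identity in (2.2). The inequality holds because $R$ is Lipschitz, so that $z_k-R^mz_k\to0$ for each fixed $m$. $\square$

Given nonexpansive mappings $S_i:C\to C$ and numbers $\lambda_i\in(0,1)$, $i\ge0$, the $W$-mappings [11] are defined by

$$U_{n,n+1}=I,\qquad U_{n,i}=\lambda_iS_iU_{n,i+1}+(1-\lambda_i)I\quad(i=n,\dots,0),\qquad W_n=U_{n,0}.\tag{2.3}$$

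By backward induction, each $U_{n,i}$ is nonexpansive and fixes every common fixed point of the $S_j$.

**Lemma 2.2** (cf. [12]). *Let $A_1,A_2$ be $\alpha$- and $\beta$-inverse-strongly monotone, respectively, and let $0<\mu_1<2\alpha$ and $0<\mu_2<2\beta$. Then $G$ is nonexpansive. Let $p$ be a common fixed point of $G$ and all the $S_i$. If $z_n\in C$ and*

$$\|z_n-p\|^2-\|W_nGz_n-p\|^2\to0$$

*along an infinite set of indices, then along that set*

$$z_n-Gz_n\to0,\qquad z_n-W_nGz_n\to0,\qquad z_n-S_iz_n\to0\quad\text{for each }i.$$

*Proof.* Let $Q=P_C(I-\mu A)$, where $A$ is $\nu$-inverse-strongly monotone and $\mu>0$. For $x,y\in C$, put $a=x-y$, $a'=Qx-Qy$ and $g=Ax-Ay$. Since $\|a'\|^2\le\langle a-\mu g,a'\rangle$,

$$\langle a-a',a'\rangle\ge\mu\langle g,a'\rangle\ge\mu\nu\|g\|^2-\mu\|g\|\|a-a'\|\ge-\frac{\mu}{4\nu}\|a-a'\|^2.$$

Hence $\|a\|^2-\|a'\|^2\ge(1-\frac{\mu}{2\nu})\|a-a'\|^2$. Apply this successively to the two factors in (1.1), add, and use $\|h\|^2+\|h'\|^2\ge\frac12\|h+h'\|^2$. With $\kappa=\frac12\min\{1-\frac{\mu_1}{2\alpha},1-\frac{\mu_2}{2\beta}\}>0$, we get

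$$\|x-y\|^2-\|Gx-Gy\|^2\ge\kappa\|(x-Gx)-(y-Gy)\|^2.\tag{2.4}$$

In particular, $G$ is nonexpansive.

Now put $u_n=Gz_n$ and, for $i\le n$,

$$e_{n,i}=\|u_n-p\|^2-\|U_{n,i}u_n-p\|^2\ge0,\qquad h_{n,i}=\|S_iU_{n,i+1}u_n-u_n\|.$$

Since $\|W_nu_n-p\|\le\|u_n-p\|\le\|z_n-p\|$, the hypothesis gives $e_{n,0}\to0$. By (2.4) with $y=p$, it also gives $z_n-u_n\to0$. For $n>i$, (2.1) and (2.3) yield

$$e_{n,i}\ge\lambda_ie_{n,i+1}+\lambda_i(1-\lambda_i)h_{n,i}^2.$$

By induction on $i$, both $e_{n,i}$ and $h_{n,i}$ tend to $0$ for each fixed $i$. Finally, $\|U_{n,i}u_n-u_n\|=\lambda_ih_{n,i}$, so

$$\|W_nu_n-u_n\|\le h_{n,0}\to0,\qquad\|S_iu_n-u_n\|\le h_{n,i}+h_{n,i+1}\to0.$$

As $z_n-u_n\to0$ and $S_i$ is nonexpansive, the conclusions follow. $\square$

## 3. Main results

The following assumptions are in force throughout this section.

- $T:C\to C$ is asymptotically nonexpansive with constants $\{\theta_n\}$, where $T^0=I$ and $\theta_0=0$. The mapping $f:C\to C$ is a contraction with constant $\delta\in[0,1)$.
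- $A_1,A_2:C\to H$ are $\alpha$- and $\beta$-inverse-strongly monotone, respectively, and $G$ is given by (1.1) with $0<\mu_1<2\alpha$ and $0<\mu_2<2\beta$.
- The mappings $S_i:C\to C$ are nonexpansive, $\lambda_i\in(0,1)$, and $W_n$ is given by (2.3).
- $\Omega:=\mathrm{Fix}(T)\cap\mathrm{Fix}(G)\cap\bigcap_{i\ge0}\mathrm{Fix}(S_i)$ is nonempty.
- The numbers $\alpha_n\in(0,1)$ and $\beta_n,\gamma_n,t_n\in[0,1]$ satisfy:

  (i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

  (ii) $\theta_n/\alpha_n\to0$ and $\alpha_n+\beta_n+\gamma_n=1$;

  (iii) $\liminf_n\gamma_n>0$ and $0<\liminf_nt_n\le\limsup_nt_n<1$.

These are the standing assumptions of [3], except that we do not require $\sup_i\lambda_i<1$ or the strict positivity of every $\beta_n,\gamma_n,t_n$.

**Algorithm 3.1** ([3]). Starting from $x_0\in C$, take $x_{n+1}\in C$ satisfying

$$\begin{cases}w_n=W_nGx_{n+1},\\ y_n=t_nx_n+(1-t_n)w_n,\\ x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^ny_n,\qquad n\ge0.\end{cases}\tag{3.1}$$

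As a function of $x_{n+1}$, the last right-hand side maps $C$ into $C$ with Lipschitz constant at most $(1-\alpha_n)(1+\theta_n)$. Thus $x_{n+1}$ exists and is unique whenever $\theta_n\le\alpha_n$. By (ii), this holds for all large $n$; in [3] the parameters are normalized so that it holds for every $n$. The theorem below applies to any sequence satisfying (3.1).

**Theorem 3.2.** *Under the assumptions above, the hierarchical variational inequality*

$$p\in\Omega,\qquad\langle(I-f)p,\,x-p\rangle\ge0\quad\forall x\in\Omega\tag{3.2}$$

*has exactly one solution $p$, and every sequence $\{x_n\}\subset C$ satisfying (3.1) converges strongly to $p$.*

*Proof.* By Lemma 2.1(i), $\Omega$ is closed and convex. Condition (3.2) means $p=P_\Omega f(p)$, and the contraction $P_\Omega f$ has exactly one fixed point.

Put $d_n=\|x_n-p\|$, $m_n=\max\{d_n,d_{n+1}\}$ and $\rho=(1+\delta)/2<1$. Define the residual

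$$\Delta_n=(1-t_n)\big(d_{n+1}^2-\|w_n-p\|^2\big)+t_n(1-t_n)\|x_n-w_n\|^2+\|x_{n+1}-T^ny_n\|^2.\tag{3.3}$$

All three terms are nonnegative, because $\|w_n-p\|\le d_{n+1}$. Choose $c>0$ and $N\ge1$ such that, for $n\ge N$,

$$\gamma_n\ge2c,\qquad c\le t_n\le1-c,\qquad(1+\theta_n)^2\le1+(1-\delta)\alpha_n.$$

For these $n$, set $s_n=2\alpha_n/(\beta_n+\gamma_nt_n)$. The denominator lies in $[2c^2,1]$, so $s_n\to0$ and $\sum_ns_n=\infty$.

**Step 1.** *For $n\ge N$,*

$$d_{n+1}^2+2c\Delta_n\le d_n^2+s_nr_n,\qquad\text{where}\quad r_n=\langle f(p)-p,x_{n+1}-p\rangle+\rho m_n^2-d_{n+1}^2.\tag{3.4}$$

Since $\|y_n-p\|\le m_n$, we have $\|T^ny_n-p\|^2\le\|y_n-p\|^2+(1-\delta)\alpha_nm_n^2$. By (2.1) and (3.3),

$$\|y_n-p\|^2-\|x_{n+1}-T^ny_n\|^2=t_nd_n^2+(1-t_n)d_{n+1}^2-\Delta_n.$$

Use the identity $2\langle v-x_{n+1},x_{n+1}-p\rangle=\|v-p\|^2-\|v-x_{n+1}\|^2-d_{n+1}^2$ with $v=T^ny_n$ and with $v=x_n$. Together with the contraction property of $f$, this gives

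$$\begin{aligned}
2\langle T^ny_n-x_{n+1},x_{n+1}-p\rangle&\le t_n(d_n^2-d_{n+1}^2)-\Delta_n+(1-\delta)\alpha_nm_n^2,\\
2\langle x_n-x_{n+1},x_{n+1}-p\rangle&\le d_n^2-d_{n+1}^2,\\
2\langle f(x_n)-x_{n+1},x_{n+1}-p\rangle&\le2\langle f(p)-p,x_{n+1}-p\rangle+2\delta m_n^2-2d_{n+1}^2.
\end{aligned}$$

Multiply these lines by $\gamma_n$, $\beta_n$ and $\alpha_n$, respectively, and add. By (3.1), the left-hand sides sum to zero. Since $\gamma_n\le1$, we obtain

$$(\beta_n+\gamma_nt_n)(d_{n+1}^2-d_n^2)+\gamma_n\Delta_n\le2\alpha_nr_n.$$

Division by $\beta_n+\gamma_nt_n\le1$ proves (3.4).

**Step 2.** *The sequences $\{x_n\}$ and $\{r_n\}$ are bounded.*

If $n\ge N$ and $d_{n+1}>d_n$, then (3.4) gives

$$0<r_n\le\|f(p)-p\|d_{n+1}-(1-\rho)d_{n+1}^2.$$

Hence $d_{n+1}\le\max\{d_n,\|f(p)-p\|/(1-\rho)\}$ for all $n\ge N$, which proves the claim.

**Step 3.** *If $\Delta_{n-1}+\Delta_n\to0$ along an infinite set $J$, then $x_{n+1}-x_n\to0$ along $J$, and every weak cluster point of $\{x_n\}_{n\in J}$ lies in $\Omega$.*

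Along $K=J\cup(J-1)$ we have $\Delta_n\to0$. So (3.3) gives

$$d_{n+1}^2-\|w_n-p\|^2\to0,\qquad x_n-w_n\to0,\qquad x_{n+1}-T^ny_n\to0,$$

and Lemma 2.2 with $z_n=x_{n+1}$ gives

$$x_{n+1}-w_n\to0,\qquad x_{n+1}-Gx_{n+1}\to0,\qquad x_{n+1}-S_ix_{n+1}\to0\quad\forall i.$$

Thus the mutual distances of $x_n$, $x_{n+1}$, $w_n$, $y_n$ and $T^ny_n$ tend to $0$ along $K$. The powers of $T$ have a common Lipschitz constant $L$, so also $x_n-T^nx_n\to0$ and $x_{n+1}-T^nx_{n+1}\to0$ along $K$.

For $n\in J$, both $n$ and $n-1$ belong to $K$. Therefore, along $J$, we have $x_n-Gx_n\to0$, $x_n-S_ix_n\to0$ for each $i$, and

$$\|x_n-Tx_n\|\le\|x_n-T^nx_n\|+L\|T^{n-1}x_n-x_n\|\to0.$$

The claim follows from Lemma 2.1(ii), applied to $G$, to each $S_i$, and to $T$.

**Step 4.** *The sequence $\{x_n\}$ converges strongly to $p$.*

Put $E_n=d_n^2+c\Delta_{n-1}$. Adding $c\Delta_{n-1}$ to both sides of (3.4) gives

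$$E_{n+1}+c(\Delta_{n-1}+\Delta_n)\le E_n+s_nr_n.\tag{3.5}$$

Fix $\varepsilon>0$ and let $\eta=(1-\rho)\varepsilon/2$. We show that

$$E_{n+1}\le\max\{\varepsilon,\ E_n-\eta s_n\}\qquad\text{for all large }n.\tag{3.6}$$

Suppose this inequality fails on an infinite set $J$ of indices $n\ge N$. By Step 2, we may shrink $J$ so that $x_n\rightharpoonup z$ along $J$. For $n\in J$, (3.5) yields

$$0\le c(\Delta_{n-1}+\Delta_n)<s_n(\eta+r_n).$$

Hence $r_n>-\eta$ on $J$, and $\Delta_{n-1}+\Delta_n\to0$ along $J$. By Step 3, $z\in\Omega$ and $x_{n+1}-x_n\to0$ along $J$. In particular, $m_n^2$ and $d_{n+1}^2$ both equal $E_{n+1}+o(1)$ there. Using (3.2) and $E_{n+1}>\varepsilon$, we find that along $J$,

$$r_n=\langle f(p)-p,z-p\rangle-(1-\rho)E_{n+1}+o(1)\le-2\eta+o(1).$$

This contradicts $r_n>-\eta$ and proves (3.6).

Since $E_n\ge0$ and $\sum_ns_n=\infty$, the inequality $E_{n+1}\le E_n-\eta s_n$ cannot hold for all large $n$. By (3.6), therefore, $E_n\le\varepsilon$ for some arbitrarily large $n$, and then for all later $n$. As $\varepsilon$ was arbitrary and $d_n^2\le E_n$, we conclude that $x_n\to p$. $\square$

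**Corollary 3.3** ([3, Theorem 3.2]). *Under the assumptions of this section, let $\{x_n\}\subset C$ satisfy (3.1) and $T^{n+1}x_n-T^nx_n\to0$. Then $\{x_n\}$ converges strongly to the unique solution of (3.2) if and only if $x_n-x_{n+1}\to0$.*

*Proof.* By Theorem 3.2, both statements are true. $\square$

**Remark 3.4.** Theorems 3.3 and 3.4 of [3] draw the conclusion of Theorem 3.2 from additional hypotheses, so they follow as well. Those hypotheses require $T^{n+1}-T^n\to0$ uniformly on bounded sets. This excludes, for example, $T=-I$ on $C=H\ne\{0\}$, which Theorem 3.2 allows.

Taking $S_i=I$, $A_1=A_2=0$ and $t_n=\frac12$ turns (3.1) into (1.2). Hence, in a Hilbert space, (1.2) converges strongly whenever $\mathrm{Fix}(T)\ne\emptyset$ and $\alpha_n,\beta_n,\gamma_n$ satisfy the assumptions of this section. Neither condition in (1.3) needs to be assumed.
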